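# Cascaded Geometric Flight Control with Added Mass: From Exponential Tracking to Sharp Jerk Limits at Small Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the exponential tracking guarantee of cascaded geometric control extends to a vehicle whose added mass is symmetric about its thrust axis. For references with speed at most $V$ and jerk at most $j$, the answer depends on $\kappa=m|\mu|Vj/W^2$, where $m$ and $m+\mu$ are the transverse and axial masses and $W$ is the net weight. If $\kappa>2/9$, there are smooth references of arbitrarily small acceleration to which no flight converges with bounded nonnegative thrust and bounded speed, body rate, and torque. If $\kappa<2/9$ and the acceleration is small enough, a cascade that knows the model and the whole reference converges exponentially from every initial state. With body rates as inputs, the threshold is $1/4$. Under a fixed input bound, preview is necessary for every $\mu\neq0$. These results concern the drag-free model. The two impossibility thresholds also apply under quadratic drag when $V$ is below terminal speed.

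## I. Introduction

A thrust-propelled vehicle follows a position trajectory by pointing its thrust along the force that the trajectory requires. Frazzoli et al. [1] and Lee et al. [2] built cascaded geometric controllers on this principle. Lopez [3] recently used the quaternion sliding variable of [4] to prove exponential convergence of the cascade to smooth feasible trajectories. He also argued that additional translational forces act as matched uncertainties, and noted that compensating them requires differentiating their models. His paper closes by asking whether another strategy can retain the same guarantees when effects such as unsteady aerodynamics matter.

Several other departures from the rigid-body model have been studied. The required thrust direction remains an algebraic function of the reference for a class of steady lift and drag laws [5] and for linear rotor drag [6], although stall can make it discontinuous [7]. Local exponential stability of hover has been proved under torque-induced forces [8], and practical tracking is possible through free fall [9]. Exact limits caused by propeller reversal appear in [10]. Tracking through singular points [11], [12] and the role of preview for nonminimum-phase systems [13], [14] are classical subjects. We know of no earlier sharp limit on the trajectories that an unsteady aerodynamic force allows a vehicle to track.

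This work establishes such a limit for the simplest unsteady force, the added mass of an ideal fluid. The main result is a lower bound for all controllers, including those with an exact model, unlimited preview, and every derivative of the state. Once speed times jerk exceeds an explicit value, a straight flight with a small sinusoidal speed variation cannot be tracked asymptotically with bounded inputs. We match the bound, in the limit of small acceleration, with a cascade for general three-dimensional references. Its feedforward attitude is obtained by averaging the reference along a warped time axis.

Several tools come from elsewhere. The singular points below are folded singularities [15], [16]. The limiting scalar equation is the phase-plane equation of a damped pendulum, where $1/4$ is the known overdamping threshold for an invariant curve [17], [18]. Our fixed-point argument follows the theory of invariant manifolds [19], [20]. The contributions are the reduction of flight tracking to this setting, the obstruction for all three-dimensional flights, and the matching controller.

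*Notation:* For $x\in\mathbb R^3$, we write $x=(x_h,x_3)$ with $x_h\in\mathbb R^2$, $\hat x=x/\|x\|$, and $\mathrm{sat}(x)=x/\sqrt{1+\|x\|^2}$. The coordinate vectors are $\hat e_i$, and $D^+$ is the upper right Dini derivative. Equations involving derivatives of Lipschitz functions hold almost everywhere.

## II. Preliminaries

Let $r$ be the position, $R\in SO(3)$ the attitude, $\omega$ the body rate, and $b=R\hat e_3$ the thrust axis. Including added mass, the translational inertia is
$$M(b)=mI+\mu bb^\top,\qquad m>0,\quad m+\mu>0 .$$
With coincident centers of mass and buoyancy, Kirchhoff's equations [21] with thrust, torque, and drag are
$$P=M(b)\dot r,\qquad \dot P=Tb-W\hat e_3-c_d\|\dot r\|\dot r,\qquad \dot R=R[\omega]_\times, \tag{1}$$
$$J\dot\omega=-\omega\times J\omega-R^\top(\dot r\times P)+\tau. \tag{2}$$
Here $T\ge0$ is the thrust, $W>0$ is weight minus buoyancy, and $J\succ0$. The optional drag term, with $c_d\ge0$, has the form considered in [3]. Setting $\mu=c_d=0$ gives the model of [3]. From now on, $\mu\ne0$.

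Fix $V,A,j>0$ with $c_dV^2<W$. Let $\mathcal R(V,A,j)$ be the set of $C^4$ references $r_d:\mathbb R\to\mathbb R^3$ with bounded fourth derivative and
$$\|\dot r_d\|\le V,\qquad \|\ddot r_d\|\le A,\qquad \|r_d^{(3)}\|\le j .$$
The relevant dimensionless numbers are
$$\kappa=\frac{m|\mu|Vj}{W^2-c_d^2V^4},\qquad \alpha=\frac{mA}{W},\qquad \beta=\frac{|\mu|A}{W}.$$

Put $a=m\ddot r_d+W\hat e_3+c_d\|\dot r_d\|\dot r_d$. An *inverse* of $r_d$ on an interval is a Lipschitz unit vector $b(t)$ such that, for some bounded measurable $T\ge0$,
$$\frac{d}{dt}\big[\mu(b^\top\dot r_d)\,b\big]+a=Tb. \tag{3}$$
This is the translational equation with $r=r_d$. With $\varphi=\mu(b^\top\dot r_d)b_3$, its third component is
$$Tb_3=a_3+\dot\varphi. \tag{4}$$
Where $b_3>0$, define the tilt $\xi=b_h/b_3$. The bracket in (3) equals $\varphi\cdot(\xi,1)$, so the other two components reduce to
$$\varphi\,\dot\xi=a_3\xi-a_h. \tag{5}$$
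Equations (3)–(5) hold in any fixed orthonormal frame.

Without added mass, (5) is the usual pointing rule $b=\hat a$. With added mass, it is a differential equation that is singular whenever the thrust axis is perpendicular to the velocity.

## III. Main Results

### A. Overview

We first construct an inverse below the thresholds and build a convergent cascade around it. We then prove the lower bounds, show that preview is necessary, and discuss the consequences. The following definition lets the lower bounds cover all controllers at once.

**Definition 1.** A *rate-controlled flight* is a locally absolutely continuous solution $(r,P,R)$ of (1) with measurable inputs $T\ge0$ and $\omega$. It is *$B$-bounded* if $T,\|\dot r\|,\|\omega\|\le B$. A *torque-controlled flight* also satisfies (2), and is *$B$-bounded* if in addition $\|\tau\|\le B$. A flight is *bounded* if it is $B$-bounded for some $B$.

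### B. Feedforward by Averaging

**Theorem 1.** *Let $c_d=0$ and $r_d\in\mathcal R(V,A,j)$. If*
$$\alpha+\beta<1,\qquad \kappa<\tfrac14\sqrt{1-\alpha^2}\,(1-\alpha-\beta)^2, \tag{6}$$
*then $r_d$ has an inverse $b_d$ on $\mathbb R$ for which $b_{d,3}$ and the thrust $T_d$ are bounded below by positive constants. Under the stronger condition*
$$\alpha+2\beta<1,\qquad \kappa<\tfrac19\sqrt{1-\alpha^2}\,(1-\alpha-2\beta)(2-2\alpha-\beta), \tag{7}$$
*both $\dot b_d$ and $T_d$ are Lipschitz.*

*Proof.* Write (5) as $f(t,\xi)\dot\xi=\xi-F(t,\xi)$, where
$$f(t,\xi)=\frac{\mu}{W}\,\frac{\dot r_{d,h}^\top\xi+\dot r_{d,3}}{1+\|\xi\|^2},\qquad F(t,\xi)=\frac mW\big(\ddot r_{d,h}-\ddot r_{d,3}\,\xi\big).$$
Set $p=|\mu|V/W$, $X=\alpha/\sqrt{1-\alpha^2}$, and $\tilde\kappa=\kappa/\sqrt{1-\alpha^2}$.

Along a unit tangent $e$ to the sphere, $(b^\top v)b_3$ has derivative $(e^\top v)b_3+(b^\top v)e_3$. By Cauchy–Schwarz, its magnitude is at most $\|v\|$. The map $\xi\mapsto b$ is 1-Lipschitz. Hence, for $\|\xi\|\le X$,
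$$\|\partial_\xi f\|\le p,\quad |\partial_tf|\le\beta,\quad \|F\|\le X,\quad \|\partial_\xi F\|\le\alpha,\quad \|\partial_tF\|\le\tilde\kappa/p .$$
Let $x>0$ be the smaller root of $x(1-\alpha-\beta-x)=\tilde\kappa$, which exists by (6). Put $L=x/p$ and $\sigma=\beta+x$. Then $\alpha+\sigma<1$ and $\tilde\kappa/p+\alpha L=(1-\sigma)L$.

Let $\mathcal X$ be the set of $L$-Lipschitz maps $\eta:\mathbb R\to\mathbb R^2$ with $\|\eta\|_\infty\le X$. It is complete in the supremum norm. For $\eta\in\mathcal X$, the function $f_\eta(t)=f(t,\eta(t))$ is $\sigma$-Lipschitz, and $F_\eta(t)=F(t,\eta(t))$ is $(1-\sigma)L$-Lipschitz. Define a flow on the time axis by $\partial_s\Phi_s(t)=f_\eta(\Phi_s(t))$ and $\Phi_0(t)=t$, and set
$$(\Gamma\eta)(t)=\int_0^\infty e^{-s}F_\eta(\Phi_s(t))\,ds. \tag{8}$$
Since $\Phi_s$ is $e^{\sigma s}$-Lipschitz, $\Gamma$ maps $\mathcal X$ into itself.

By Grönwall's inequality, the flows of $\eta$ and $\tilde\eta$ differ by at most $p\|\eta-\tilde\eta\|_\infty(e^{\sigma s}-1)/\sigma$. Therefore
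$$\|\Gamma\eta-\Gamma\tilde\eta\|_\infty\le(\alpha+x)\|\eta-\tilde\eta\|_\infty,$$
and $\Gamma$ has a fixed point $\xi$. The flow property gives
$$\xi(\Phi_s(t))=e^s\int_s^\infty e^{-u}F_\xi(\Phi_u(t))\,du.$$
Differentiating at $s=0$ yields (5) wherever $\xi$ is differentiable. Let $b_d$ be the unit vector along $(\xi,1)$, and define $T_d$ by (4). Since $\varphi=Wf_\xi$, the thrust is bounded and $T_d\ge W(1-\alpha-\sigma)>0$.

Now assume (7). It says that $\tilde\kappa$ is smaller than the value of $x(1-\alpha-\beta-x)$ at $(1-\alpha-2\beta)/3$, a point on the increasing branch of this parabola. Thus $3x<1-\alpha-2\beta$, or equivalently $\alpha+x<1-2\sigma$.

Suppose $\eta\in\mathcal X$ is $C^2$ with $\|\ddot\eta\|_\infty\le N$. Then $\|\ddot f_\eta\|_\infty\le pN+C$ and $\|\ddot F_\eta\|_\infty\le\alpha N+C$, with $C$ independent of $\eta$ and $N$. The second variational equation gives
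$$|\partial_t^2\Phi_s|\le(pN+C)\,\frac{e^{2\sigma s}-e^{\sigma s}}{\sigma}.$$
Because $2\sigma<1$, we may differentiate (8) twice under the integral to obtain
$$\Big\|\frac{d^2}{dt^2}\Gamma\eta\Big\|_\infty\le\frac{\alpha N+C+L(pN+C)}{1-2\sigma}=\frac{\alpha+x}{1-2\sigma}\,N+C'.$$
The coefficient of $N$ is below one, so the iterates $\Gamma^n0$ have uniformly bounded second derivatives. Their limit $\xi$ has a Lipschitz derivative. By (4), $T_d$ is Lipschitz as well. ∎

**Remark 1.** The average (8) looks into the future when $\mu b_d^\top\dot r_d>0$ and into the past when $\mu b_d^\top\dot r_d<0$. It never looks across a zero of this quantity. It is a form of stable inversion [13] that allows the internal dynamics to change stability type.

### C. An Exponentially Convergent Cascade

We adapt the position sliding variable of [3] by replacing velocity with the impulse $P$, and we use nested saturation in the spirit of [22]. With $r_e=r-r_d$ and $P_d=M(b_d)\dot r_d$, define, in fixed units,
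$$\mathfrak s=P-P_d+\varepsilon\,\mathrm{sat}(r_e),\qquad n=b_d-\tfrac12\mathrm{sat}(\mathfrak s),\qquad T=T_d\|n\|. \tag{9}$$
We have $\frac12\le\|n\|\le\frac32$, and $\hat n$ lies within $120^\circ$ of $\hat e_3$. The shortest rotation $R_c$ taking $\hat e_3$ to $\hat n$ is therefore smooth in $n$. Let $\omega_c$ be its body rate.

The inner loop uses the sliding variable of [4] with the hysteresis of [23]. Let $q_e=(q_e^\circ,\vec q_e)$ be a continuous unit quaternion representing $R_e=R_c^\top R$. Choose $h\in\{\pm1\}$ initially so that $hq_e^\circ\ge0$, and reverse $h$ whenever $hq_e^\circ$ reaches $-\frac12$. For $\lambda,K>0$, set
$$\omega_r=R_e^\top\omega_c-2\lambda h\vec q_e,\qquad s=\omega-\omega_r,$$
$$\tau=\omega\times J\omega+R^\top(\dot r\times P)+J(\dot\omega_r-Ks). \tag{10}$$
Derivatives are evaluated along (1) with $h$ fixed. In particular, when $c_d=0$,
$$\dot{\mathfrak s}=Tb-T_db_d+\varepsilon\,D\mathrm{sat}(r_e)\,\dot r_e.$$
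Thus $\omega_r$ depends only on time and $(r,P,q_e,h)$. Its derivative also involves $\omega$, $\ddot b_d$, and $\dot T_d$, but not $\tau$.

**Theorem 2.** *Let $c_d=0$ and $r_d\in\mathcal R(V,A,j)$, and let $\varepsilon>0$ be small enough. Under (7), the controller (9)–(10) produces a bounded torque-controlled flight from every initial state, and $r_e,\dot r_e\to0$ exponentially. Under (6), the same holds for the rate-controlled flight given by (9) and $\omega=\omega_r$.*

*Proof.* Let $y=hq_e^\circ$ and $\omega_e=\omega-R_e^\top\omega_c=s-2\lambda h\vec q_e$. The quaternion kinematics give
$$\dot y=-\tfrac12h\vec q_e^\top\omega_e=\lambda(1-y^2)-\tfrac12h\vec q_e^\top s,\qquad D^+\|\vec q_e\|\le-\lambda y\|\vec q_e\|+\tfrac12\|s\|.$$
In the rate-controlled case $s\equiv0$. Otherwise $\dot s=-Ks$ between switches. Just before a switch $\dot y\le0$, so $h\vec q_e^\top\omega_e\ge0$, and reversing $h$ does not increase $\|s\|$. Hence $s$ decays exponentially.

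It follows that $\omega_e$ is bounded and switches cannot accumulate. Since $T$ is bounded, solutions exist for all $t\ge0$. Once $\|s\|\le\lambda$, the derivative $\dot y$ has a positive lower bound on $|y|\le\frac12$. Thus eventually $y\ge\frac12$, and
$$\delta:=\|b-\hat n\|\le2\|\vec q_e\|$$
decays exponentially.

The impulse error $P_e=P-P_d$ satisfies
$$\dot P_e=-\tfrac12T_d\,\mathrm{sat}(\mathfrak s)+T(b-\hat n).$$
On $\|P_e\|\ge2\varepsilon$, the quantity $\hat P_e^\top\mathrm{sat}(\mathfrak s)$ has a positive lower bound. So eventually $\|P_e\|\le2\varepsilon$. Taking $\varepsilon\le\frac13$, we then have $\|\mathfrak s\|\le1$. Moreover,
$$\dot r_e=M(b)^{-1}\big(\mathfrak s-\varepsilon\,\mathrm{sat}(r_e)\big)+\big(M(b)^{-1}-M(b_d)^{-1}\big)P_d$$
and $\|b-b_d\|\le\delta+\|\mathfrak s\|$. There are therefore constants $c_0,C_0>0$, independent of $\varepsilon$ and the initial state, such that eventually
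$$D^+\|r_e\|\le-c_0\varepsilon\|\mathrm{sat}(r_e)\|+C_0(\|\mathfrak s\|+\delta),$$
$$D^+\|\mathfrak s\|\le-c_0\|\mathfrak s\|+C_0\big(\varepsilon^2\|\mathrm{sat}(r_e)\|+\varepsilon\|\mathfrak s\|+\delta\big).$$
Set $N=4C_0/c_0$ and $U=\|r_e\|+N\|\mathfrak s\|$. If $N\varepsilon\le1$ and $2NC_0\varepsilon\le c_0$, then
$$D^+U\le-c_1\min\{U,1\}+C_1\delta$$
for some $c_1,C_1>0$. Hence $U$ eventually stays below one and decays exponentially, and so does $\dot r_e$. Finally, $P$ is bounded, so Theorem 1 bounds $\omega$ and, under (7), $\tau$. ∎

**Remark 2.** The exponential prefactor and the bounds on speed, body rate, and torque depend on the initial state.

### D. Lower Bounds for Every Controller

The next lemma turns arbitrarily accurate tracking into an exact inverse.

**Lemma 1.** *Let $r_d\in\mathcal R(V,A,j)$, and let $I_1\subset I_2\subset\cdots$ be intervals with union $I$. Suppose there are $B$-bounded rate-controlled flights on $I_n$ with $\sup_{I_n}\|r_n-r_d\|\to0$. Then a subsequence of their thrust axes converges locally uniformly to an inverse of $r_d$ on $I$. If they are $B$-bounded torque-controlled flights, this inverse has a Lipschitz derivative.*

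*Proof.* The functions $P_n$ and $b_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly, and $T_n$ converges locally weak-$*$ to some $T\in[0,B]$. The velocities $M(b_n)^{-1}P_n$ converge locally uniformly, necessarily to $\dot r_d$. Passing to the limit in the integrated form of (1) gives (3). In the torque-controlled case, (2) bounds $\dot\omega_n$ uniformly, and hence also $\ddot b_n$. ∎

**Theorem 3.** *Let $c_d\ge0$ with $c_dV^2<W$, and let $A>0$ be arbitrary.*

*(i) If $\kappa>2/9$, there is a straight-line reference $r_d\in\mathcal R(V,A,j)$ with sinusoidally varying speed that has the following property. For every $B$ there is $\epsilon_B>0$ such that every $B$-bounded torque-controlled flight on $[0,\infty)$ satisfies*
$$\limsup_{t\to\infty}\|r(t)-r_d(t)\|\ge\epsilon_B .$$

*(ii) If $\kappa>1/4$, the same statement holds for rate-controlled flights.*

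*Proof.* **Step 1: the reference.** Choose $0<v_0<V$ and $0<j_0\le j$ so that
$$k_0=\frac{m|\mu|v_0j_0}{W^2-c_d^2v_0^4}$$
lies in $(2/9,1/4)$ for (i), or exceeds $1/4$ for (ii). For a large frequency $\nu$, put
$$\theta=\nu t,\qquad \delta=\frac{\mathrm{sgn}(\mu)\,j_0}{v_0\nu^2},\qquad \rho(\theta)=1-\delta\cos\theta,\qquad v=v_0\rho(\theta).$$
The reference moves at speed $v$ along a line descending at the angle $\gamma\in[0,\pi/2)$ defined by
$$W\sin\gamma=c_dv_0^2\sqrt{1-\delta^2}.$$
Without drag, the line is horizontal. The jerk is at most $j_0$ and the acceleration is at most $j_0/\nu$, so $r_d\in\mathcal R(V,A,j)$ for large $\nu$.

Rotate the inertial frame so that its first axis follows the line and its third axis is the upward normal. With $W'=W\cos\gamma$,
$$a=(a_1,0,W'),\qquad a_1=m\dot v+c_dv^2-W\sin\gamma,\qquad \varphi=\mu vb_1b_3.$$
Since $\int_0^{2\pi}\rho^{-1}d\theta=2\pi/\sqrt{1-\delta^2}$, the choice of $\gamma$ gives $\int_0^{2\pi}(a_1/\rho)\,d\theta=0$.

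Suppose the conclusion fails for some $B$. Shifting flights by whole periods in time, and by the corresponding distance in space, gives $B$-bounded flights on $[-n,n]$ with error below $1/n$. Lemma 1 yields an inverse $b$ on $\mathbb R$. In case (i), $\dot b$ is Lipschitz. We show that this inverse cannot exist.

**Step 2: the inverse is upright.** By (4),
$$\dot\varphi=Tb_3-W', \tag{11}$$
where $\varphi$ and $T\ge0$ are bounded. On a component of $\{b_3<0\}$ we have $\dot\varphi\le-W'$. The component must then be bounded, but $\varphi$ vanishes at both of its endpoints, a contradiction. Hence $b_3\ge0$.

If $b_3(t_0)=0$, then (11) gives $\varphi(t)=-W'(t-t_0)+O((t-t_0)^2)$. So $\varphi$ changes sign at $t_0$, which forces $b_1(t_0)=0$. But then $\varphi=\mu vb_1b_3=O((t-t_0)^2)$, another contradiction. Thus $b_3>0$ everywhere, and $\xi$ is locally Lipschitz.

Equation (11) also prevents $b_3$ from tending to zero as $t\to+\infty$ or $t\to-\infty$. Therefore $\|\xi\|$ tends to infinity in neither time direction.

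**Step 3: the inverse is planar.** By (5), $\varphi\dot\xi_2=W'\xi_2$. Locally $|\xi_2|\le C|\varphi|$, so $\varphi$ has a fixed nonzero sign on each component of $\{\xi_2\ne0\}$. In the time direction given by that sign, $|\xi_2|$ grows at exponential rate at least $W'/\|\varphi\|_\infty$. The component is then unbounded in that direction and $|\xi_2|\to\infty$, contrary to Step 2. Hence $\xi_2\equiv0$.

**Step 4: the scalar equation.** Put $\ell=W'/(\mu v_0\nu)$, $\xi_1=\ell y(\theta)$, and $\psi=a_1/(W'\ell)$. Equation (5) becomes
$$\rho\,yy'=(1+\ell^2y^2)(y-\psi). \tag{12}$$
As $\nu\to\infty$, we have $\ell\to0$ and $\rho\to1$ in $C^1$. Also,
$$\psi=\frac{m|\mu|v_0j_0}{W'^2}\sin\theta+\frac{\mu c_dv_0^3\nu}{W'^2}\Big(\rho^2-\sqrt{1-\delta^2}\Big)\longrightarrow k_0\sin\theta\quad\text{in }C^2,$$
because $\delta=O(\nu^{-2})$. Step 1 gives $\int_0^{2\pi}(\psi/\rho)\,d\theta=0$, and Step 2 shows that $|y|$ tends to infinity in neither direction. For sufficiently large $\nu$, chosen independently of $B$, Lemma 2 in the Appendix gives a contradiction in both cases. ∎

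**Corollary 1.** *Let $c_d=0$ and fix $V,j$. Consider the assertion that, for some $A>0$, every reference in $\mathcal R(V,A,j)$ is tracked asymptotically by a bounded flight. For torque-controlled flights, it is true if $\kappa<2/9$ and false if $\kappa>2/9$. For rate-controlled flights, it is true if $\kappa<1/4$ and false if $\kappa>1/4$. Below the respective threshold, convergence can be made exponential from every initial state.*

*Proof.* As $A\to0$, the bounds on $\kappa$ in (7) and (6) tend to $2/9$ and $1/4$. Apply Theorems 2 and 3. ∎

**Remark 3.** The two constants come from the limiting equation $yy'=y-k\sin\theta$. Its slopes at the origin are the roots $z_\pm$ of $z^2-z+k=0$. Their ratio controls the smoothness of solutions through that point. The ratio equals two at $k=2/9$, and the roots merge at $k=1/4$.

### E. Preview Is Necessary

Fix an initial state. Say that a controller has *no preview* if references that agree up to time $t$ produce flights that agree up to time $t$. Such a controller may use every current derivative of the reference. The next result is an instance of the nonminimum-phase obstruction [14], and it holds however small $\kappa$ is.

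**Proposition 1.** *Let $c_d=0$ and $V,A,j,B>0$. No controller without preview produces, for every $r_d\in\mathcal R(V,A,j)$, a $B$-bounded flight of either kind with $r-r_d\to0$.*

*Proof.* Let $v_0=\mathrm{sgn}(\mu)V/2$, and let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. For small $\epsilon>0$, both
$$r^0=v_0t\,\hat e_3\qquad\text{and}\qquad r^1=r^0+\epsilon\chi\,\hat e_1$$
belong to $\mathcal R(V,A,j)$. Put $c=\mu v_0/W>0$.

Wherever the reference velocity is constantly $v_0\hat e_3$, projecting (3) orthogonally to $b$ gives
$$\frac{d}{dt}(1-b_3^2)=\frac2c\,(1-b_3^2).$$
On a forward half-line this forces $b_3^2=1$, and $T\ge0$ then forces $b=\hat e_3$. So every inverse of $r^0$ on $[0,\infty)$ has $b(0)=\hat e_3$, and every inverse of $r^1$ there has $b(1)=\hat e_3$.

For $r^1$, equation (5) is regular near $\xi=0$. Uniqueness and smooth dependence on $\epsilon$, applied backward from $t=1$, give
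$$\xi_1(0)=\frac{\epsilon m}{Wc}\int_0^1e^{-t/c}\ddot\chi\,dt+O(\epsilon^2)=\frac{\epsilon m}{Wc^3}\int_0^1e^{-t/c}\chi\,dt+O(\epsilon^2).$$
Fix $\epsilon$ so small that this is nonzero. By Lemma 1, there is an integer $N\geq 1$ such that two $B$-bounded flights with the same initial thrust axis cannot stay within $1/N$ of $r^0$ and $r^1$, respectively, throughout $[0,N]$.

Now construct $r_d=r^0+\epsilon\sum_{i\ge0}\sigma_i\chi(t-iN)\hat e_1$ by choosing $\sigma_i\in\{0,1\}$ in order. Both choices of $\sigma_i$ give the same state at time $iN$. One of them therefore causes an error above $1/N$ during $[iN,(i+1)N]$. Select it. Later choices do not alter that error, so $r-r_d\not\to0$. ∎

### F. Theoretical Limits & Practical Consequences

**Matched Uncertainty.** Added mass enters the translational dynamics at the same place as the disturbance in [3], but it depends on the body rate. Theorem 3 shows that such a force can be impossible to compensate with bounded inputs even when it is known exactly. This does not contradict the rigid-body theorem of [3]. It limits the forces to which the matching argument can extend.

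**Higher Derivatives.** Acceleration and jerk feedback cannot move either threshold, because Theorem 3 covers all bounded flights. Further derivatives of the reference cannot replace preview, by Proposition 1. Below the thresholds, the average (8) supplies the information that is needed.

**Trajectory Planning.** Without drag, (7) is a sufficient feasibility test that uses only bounds on speed, acceleration, and jerk. For scale, a thin disc of radius $0.5$ m in air has $\mu\approx0.4$ kg. With $m=1$ kg, $W=9.81$ N, and $V=10$ m/s, the value $\kappa=2/9$ corresponds to $j\approx5.3$ m/s³.

**Scope.** The floor $\epsilon_B$ comes from compactness. We do not estimate it, and it may be small. The matching controller is proved only without drag, and the model omits circulatory lift and rotor wakes.

## IV. Concluding Remarks

For a rigid body, references with $mA<W$ can be tracked whatever their speed and jerk bounds. Any nonzero axial added-mass difference changes this. In the drag-free model at small acceleration, the product $Vj$ is limited by $2W^2/(9m|\mu|)$ with torque inputs and by $W^2/(4m|\mu|)$ with rate inputs. A cascade with preview converges exponentially below these limits, and no architecture can guarantee convergence with bounded flights above them. The equality cases, the exact thresholds at a fixed acceleration bound, and the dependence of $\epsilon_B$ on $B$ remain open.

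## V. Appendix

**Lemma 2.** *Let $k_0>2/9$ with $k_0\ne1/4$. There is $\epsilon>0$ with the following property. Suppose $0<|\ell|<\epsilon$, and let $\rho,\psi$ be smooth $2\pi$-periodic functions with*
$$\|\rho-1\|_{C^1}<\epsilon,\qquad \|\psi-k_0\sin\|_{C^2}<\epsilon,\qquad \int_0^{2\pi}\frac\psi\rho\,d\theta=0.$$
*Let $y$ be a locally Lipschitz solution of (12) on $\mathbb R$ such that $|y|$ tends to infinity in neither direction. Then $k_0<1/4$, and $y$ does not have a locally Lipschitz derivative.*

*Proof.* For small $\epsilon$, the function $\psi$ has exactly two zeros per period, both simple. Shift $\theta$ so that the ascending zero is at the origin. With $\rho_0=\rho(0)$, replace $(y,\psi,\rho,\ell)$ by $(\rho_0y,\rho_0\psi,\rho/\rho_0,\ell/\rho_0)$. These changes preserve (12) and tend to the identity as $\epsilon\to0$. We may thus assume that $\rho(0)=1$ and, for some $\theta_1<4$,
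$$\psi>0\ \text{on }(0,\theta_1),\qquad \psi<0\ \text{on }(\theta_1-2\pi,0).$$
Put $k=\psi'(0)$, so that $k\to k_0$ as $\epsilon\to0$.

**The solution must pass through the singular point.** On compact intervals, (12) gives $|y-\psi|\le C|y|$. Hence $y$ can vanish only where $\psi$ does, and it is smooth wherever it is nonzero. Define
$$Q(\theta)=\int_0^\theta\frac\psi\rho,\qquad H=\frac{\log(1+\ell^2y^2)}{2\ell^2}+Q .$$
Then $H'=y/\rho$. The function $Q$ is periodic and attains its maximum at $\theta_1+2\pi\mathbb Z$.

Suppose $y\ne0$ at one of these maxima, and move away from it in the direction given by the sign of $y$. While $y$ keeps its sign, $H$ increases and $Q$ does not exceed its starting value. So $|y|$ never falls below its starting value. It follows that $H\to\infty$ and $|y|\to\infty$, which is excluded.

Thus $y(\theta_1-2\pi)=y(\theta_1)=0$, and $H$ takes the same value at these two points. By Rolle's theorem $y$ vanishes between them, necessarily at $0$. Since $H(\theta_1)>H(0)$, we have $y>0$ on $(0,\theta_1)$.

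**The slope equation.** On $(0,\theta_1)$, put $z=y/\theta$ and $G=(1+\ell^2y^2)/\rho$. The function $z$ is positive and bounded, and (12) gives
$$\theta zz'=-(z^2-z+k)+E,\qquad E=(G-1)(z-k)+G\Big(k-\frac\psi\theta\Big). \tag{13}$$
In particular, $E\to0$ as $\theta\downarrow0$.

If $k_0>1/4$, then $k>1/4$ for small $\epsilon$. Equation (13) gives $\theta(z^2)'\le-(k-\frac14)$ near zero. Integrating shows that $z^2\to\infty$ as $\theta\downarrow0$, a contradiction. Hence $k_0<1/4$.

**Loss of smoothness.** For small $\epsilon$ we now have $2/9<k<1/4$. The roots of $z^2-z+k$ satisfy $\frac13<z_-<z_+<\frac23$. The number $d=z_--z_+/2$ is positive and stays bounded away from zero as $\epsilon\to0$.

The function $\psi-k\sin\theta$ and its first derivative vanish at zero, and its second derivative is uniformly $o(1)$ as $\epsilon\to0$. Thus $\psi\le k\theta+o(1)\theta^2$ on $(0,\theta_1)$. Wherever $z\le1$, we also have $|G-1|\le o(1)\theta$. These bounds do not depend on the solution. For small enough $\epsilon$, therefore,
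$$E\ge-\frac{d^2}{16}\,\theta\qquad\text{wherever }z\le1.$$

Set $u=(z_--z)/\theta$. Equation (13) becomes
$$\theta zu'=-2u(d-\theta u)-E/\theta,$$
and consequently
$$u\ge\frac d8\ \text{ and }\ \theta u\le\frac d2\quad\Longrightarrow\quad\theta zu'\le-\frac{d^2}{16}. \tag{14}$$
Since $\theta_1<4$, (14) shows that $u'<0$ whenever $u=d/8$. At the right endpoint, $u(\theta_1)=z_-/\theta_1>d/8$. A last point with $u=d/8$ would have $u'\ge0$, so no such point exists. Hence $u>d/8$, and in particular $z<z_-$, throughout $(0,\theta_1)$.

Suppose that $y'$ is locally Lipschitz. Then $z=y'(0)+O(\theta)$ and $\theta z'=y'-z\to0$. By (13), $y'(0)$ is one of the two roots, and $z<z_-$ forces $y'(0)=z_-$. Thus $u$ is bounded near zero, so (14) applies for all small $\theta$. Since $0<z<1$, it gives $u'\le-d^2/(16\theta)$. This forces $u\to\infty$ as $\theta\downarrow0$, a contradiction. ∎
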